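\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\intra}{{\rm intra}}
\newcommand{\inter}{{\rm inter}}
\newcommand{\ctl}{{\rm ctl}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{A Short Proof of a Corrected Condition for Vibrational
Stabilization of Cluster Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast vibrations of the couplings in a Kuramoto network can stabilize
cluster synchronization without feedback. Qin, Nobili, Bassett, and
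Pasqualetti gave an $M$-matrix condition under which sinusoidal
vibrations inside the clusters make an invariant synchronization
manifold locally exponentially stable. We prove their theorem, with one
constant corrected, by differentiating a single explicit quadratic form.
The proof uses no averaging theorem and no converse Lyapunov theorem, and
it gives a formula for a sufficient vibration frequency. The correction
is necessary. The Lyapunov equation in the condition must have right-hand
side $-2I$ rather than $-I$, and a network of four oscillators refutes the
printed version. Like the original argument, ours requires the transition
matrix generated by the vibrations, and its inverse, to be almost
periodic. We show that this holds for commensurable frequencies and for
strictly triangular designs, but is not automatic.
\end{abstract}

\section{Introduction}

A network of oscillators is cluster synchronized when it splits into
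groups whose members share a phase. Such patterns serve as models of
coordinated neural activity, and one would like to restore a pattern that
has become unstable. When the phases cannot be measured, one option is
\emph{vibrational control}, in which the coupling strengths oscillate
rapidly according to a schedule fixed in advance.

The main theorem of Qin, Nobili, Bassett, and Pasqualetti
\cite[Th.~1]{QNBP} gives a condition for this to succeed in Kuramoto
networks. It compares, through an $M$-matrix, the robustness of each
cluster's averaged dynamics with the strength of the coupling between
clusters. In this paper we give a short and elementary proof of that
theorem, after correcting a factor of two in its statement.

\noindent\textbf{Related work.}
An $M$-matrix test for cluster synchronization without vibrations is due
to Menara et al.~\cite{MBBP}. It rests on the classical weighted sum of
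Lyapunov functions for interconnected systems \cite[Sec.~9.5]{Khalil}.
Vibrations of one common frequency were treated in \cite{QBP}, and several
frequencies in \cite{QNBP}. Both papers use the change of coordinates of
vibrational control theory \cite{Meerkov,BBM}, and then argue in three
stages. A converse Lyapunov theorem for partial stability (see
\cite{QKAC}) justifies the linearization. A theorem on interconnections
gives stability of a partially averaged system. Finally, stability is
transferred back by an adaptation of the periodic averaging theorem
\cite[Th.~10.4]{Khalil}, which is indicated but not written out. We know
of no other proof.

Partial averaging in general was studied by Peuteman and Aeyels~\cite{PA}.
Mazenc, Malisoff, and de Queiroz \cite[Ths.~8 and~9]{MMQ} built Lyapunov
functions for rapidly varying systems by adding an integral over a moving
window, a relative of Bogoliubov's near-identity transformation. Fridman
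and Zhang \cite{FZ} used a similar window to obtain explicit bounds on the
small parameter. We take the window integral from \cite{MMQ}, and we keep
the change of coordinates and the weighted sum from \cite{QNBP}. None of
these devices is new here, and we invoke no theorem from these works.

\noindent\textbf{Paper contributions.}
First, we replace the three stages above with one differential inequality
for the nonlinear network itself (Theorem~\ref{thm:main}, proved in
Appendix~\ref{app:main}). No linearized or averaged system has to be shown
stable, and the inter-cluster phases enter only as an arbitrary signal.
Second, the inequality yields an explicit frequency threshold under the
hypotheses of the theorem. Finding one was left open in
\cite[Sec.~VI]{QNBP}. Third, we settle two points in the statement.
\begin{enumerate}
\item As printed, \cite[Th.~1]{QNBP} is false. We prove it with $-2I$ in
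place of $-I$ in the Lyapunov equation, and we show that no constant
smaller than $2$ would do (Section~\ref{sec:example}).
\item The almost periodicity of the transition matrix and its inverse is
asserted and used in \cite{QNBP}, but it does not hold for every choice of
frequencies. We therefore list it as Assumption~\ref{as:ap}. It holds for
the vibrations of \cite{QBP} and for the triangular designs of
\cite{QNBP} (Lemma~\ref{lem:ap}).
\end{enumerate}
In all other respects, the setting and the conclusions are those of
\cite[Th.~1]{QNBP}.

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\one$ for the all-ones vector, and $\dist$ for the distance on the flat
torus $\mathbb T^n$. An \emph{$M$-matrix} has nonpositive off-diagonal
entries and positive leading principal minors. A function on $\R$ is
\emph{almost periodic} if it is a uniform limit of trigonometric
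polynomials, that is, of finite sums $\sum_\nu C_\nu e^{\mathrm i\nu s}$
with $\nu$ real. Such functions are bounded, and their products are almost
periodic.

\section{Problem Formulation}

\subsection{Kuramoto-Oscillator Networks}

Let $\CG$ be a connected graph on $\{1,\dots,n\}$ with weights
$w_{ij}\ge0$. Every link is present in both directions, possibly with
different weights. The nodes are partitioned into clusters
$\CP_1,\dots,\CP_r$, each of which has at least two nodes and induces a
connected subgraph. Node $i$ carries a phase $\theta_i$ and a natural
frequency $\omega_i$. The \emph{cluster synchronization manifold} is
\[
\CM=\{\theta\in\mathbb T^n:\theta_i=\theta_j
\text{ for all } i,j\in\CP_k \text{ and all } k\}.
\]

\begin{assumption}[Invariance]\label{as:inv}
If $i,j\in\CP_k$, then $\omega_i=\omega_j$, and
$\sum_{q\in\CP_\ell}w_{iq}=\sum_{q\in\CP_\ell}w_{jq}$ for every
$\ell\ne k$.
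\end{assumption}

\subsection{Vibrational Control}

The controlled network is
\begin{equation}\label{eq:net}
\dot\theta_i=\omega_i+\sum_{j=1}^n
\Big(w_{ij}+\frac1\varepsilon u_{ij}\big(\tfrac t\varepsilon\big)\Big)
\sin(\theta_j-\theta_i),
\end{equation}
where $\varepsilon>0$ and $u_{ij}(s)=u_{ij}\sin(\beta_{ij}s)$ with
$\beta_{ij}>0$. The amplitude $u_{ij}\in\R$ is zero unless $w_{ij}>0$ and
$i,j$ belong to the same cluster.

\begin{definition}
The manifold $\CM$ is \emph{exponentially stable} if there are
$\delta,c_1,c_2>0$ such that
\[
\dist(\theta(t),\CM)\le c_1e^{-c_2t}\dist(\theta(0),\CM),\quad t\ge0,
\]
whenever $\dist(\theta(0),\CM)<\delta$.
\end{definition}

\noindent\textbf{Objective:} to establish this property for all small
$\varepsilon$ under the $M$-matrix condition.

\section{Preliminary}

\subsection{Incremental Dynamics and Partial Stability}

Fix a spanning tree of $\CG$ that contains a spanning tree of each
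cluster, and lift the phases to $\R^n$. Let $x_k$ collect the phase
differences along the tree edges inside $\CP_k$, and stack these vectors
into $x\in\R^{n-r}$. Let $y\in\R^{r-1}$ collect the differences along the
remaining tree edges. Separating the intra-cluster, inter-cluster, and
vibrational terms in \eqref{eq:net} gives
\begin{equation}\label{eq:x}
\dot x=f_\intra(x)+f_\inter(x,y)
+\frac1\varepsilon h_\ctl\big(\tfrac t\varepsilon,x\big).
\end{equation}
We will not need the equation for $y$.

\begin{definition}
The point $x=0$ is \emph{exponentially stable uniformly in $y$} if there
are $\delta,c_1,c_2>0$ such that $\|x(t)\|\le c_1e^{-c_2t}\|x(0)\|$ for
$t\ge0$, whenever $\|x(0)\|<\delta$ and whatever $y(0)$ is.
\end{definition}

\subsection{Expansion Around the Manifold}

Let $J$, $N(y)$, and $P(s)$ be the Jacobians in $x$, at $x=0$, of
$f_\intra$, $f_\inter$, and $h_\ctl(s,\cdot)$. The matrices $J$ and $P$
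are block diagonal with one block per cluster, and $N$ is bounded. Under
Assumption~\ref{as:inv}, equation \eqref{eq:x} reads
\begin{equation}\label{eq:taylor}
\dot x=\Big(J+\frac1\varepsilon P\big(\tfrac t\varepsilon\big)+N(y)\Big)x+R,
\qquad \|R\|\le c_0\|x\|^2,
\end{equation}
where $c_0>0$ may depend on $\varepsilon$ but not on $t,x,y$ (see
Appendix~\ref{app:derive}).

\section{Vibrational Stabilization: Main Result}

Fix $s_0\in\R$, and let $\Phi(s)$ solve $\Phi'=P(s)\Phi$ with
$\Phi(s_0)=I$. This matrix is block diagonal too.

\begin{assumption}[Almost periodicity]\label{as:ap}
Both $\Phi$ and $\Phi^{-1}$ are almost periodic.
\end{assumption}

In \cite[Sec.~IV]{QNBP} this property is inferred from the fact that $P$
is almost periodic with zero mean. The next lemma, proved in
Appendix~\ref{app:ap}, describes its status. It plays no part in the proof
of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:ap}
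Assumption~\ref{as:ap} holds if, in each cluster, either the frequencies
$\beta_{ij}$ are rational multiples of one another, or the block of $P$ is
strictly triangular after a permutation of the coordinates. It fails for
some vibrations of the form \eqref{eq:net}.
\end{lemma}

Define the bounded matrices
\[
A(s)=\Phi^{-1}(s)J\Phi(s),\qquad G(s,y)=\Phi^{-1}(s)N(y)\Phi(s).
\]
As $A$ is almost periodic, its moving averages converge to a constant:
\begin{equation}\label{eq:mean}
A_T(s):=\frac1T\int_s^{s+T}\!A(\tau)\,d\tau\to\bar J
\quad\text{uniformly in } s
\end{equation}
as $T\to\infty$. Indeed, this is clear for trigonometric polynomials, and
averaging does not increase the supremum norm. The limit has the form
$\bar J=\blkdiag(\bar J^{(1)},\dots,\bar J^{(r)})$. Let $G^{(k)}$ be the
$k$th block row of $G$, and take any constants $\bar\gamma_{k\ell}\ge0$
such that
\begin{equation}\label{eq:gamma}
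\|G^{(k)}(s,y)z\|\le\sum_{\ell=1}^r\bar\gamma_{k\ell}\|z_\ell\|
\quad\text{for all } s,y,z.
\end{equation}
The suprema of the norms of the blocks of $G$ are one such choice.

\begin{theorem}[Vibrational stabilization]\label{thm:main}
Let Assumptions~\ref{as:inv} and~\ref{as:ap} hold, and let $\bar J$ be
Hurwitz. Define $\bar X_k$ by
\begin{equation}\label{eq:lyap}
(\bar J^{(k)})^\top\bar X_k+\bar X_k\bar J^{(k)}=-2I,
\end{equation}
put $\lambda_k=\lambda_{\max}(\bar X_k)$, and suppose that
\[
S=\diag(\lambda_1^{-1},\dots,\lambda_r^{-1})-[\bar\gamma_{k\ell}]
\]
is an $M$-matrix. Then, with $\varepsilon^*>0$ given by \eqref{eq:eps},
the following hold for every $\varepsilon\in(0,\varepsilon^*)$:

(i) $x=0$ is exponentially stable uniformly in $y$ for \eqref{eq:x};

(ii) $\CM$ is exponentially stable for \eqref{eq:net}.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the coordinates
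$z=\Phi^{-1}x$, the $M$-matrix supplies a quadratic form that would
decrease if $A$ were equal to $\bar J$. We add to it a small term whose
derivative exchanges $A$ for $A_T$, and $A_T$ is close to $\bar J$.

\begin{remark}[The factor of two]\label{rem:two}
In \cite[Th.~1]{QNBP}, equation \eqref{eq:lyap} has right-hand side $-I$.
The proof there bounds the gradient of $z_k^\top\bar X_kz_k$ by
$\lambda_k\|z_k\|$, whereas the gradient is $2\bar X_kz_k$. The
normalization $-2I$, which also appears in \cite[Remark~1]{QBP}, repairs
that step. Equivalently, one may keep $-I$ and require the
$\bar\gamma_{k\ell}$ to be twice some constants satisfying
\eqref{eq:gamma}. The resulting matrix is $2S$, so under this reading the
printed theorem is exactly Theorem~\ref{thm:main}.
\end{remark}

\section{A Four-Oscillator Example}\label{sec:example}

We now show that the constant in \eqref{eq:lyap} cannot be lowered. Take
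$\CP_1=\{1,2\}$, $\CP_2=\{3,4\}$, and $\omega_i=0$. The links $\{1,2\}$
and $\{3,4\}$ have weight $1$ and carry the vibration $u\sin s$. The links
$\{1,3\}$ and $\{2,4\}$ have weight $\gamma>0$. All weights and vibrations
are the same in both directions. With $x_1=\theta_2-\theta_1$,
$x_2=\theta_4-\theta_3$, and $y=\theta_3-\theta_1$, we get
\[
J=-2I,\quad P=-2u\sin(s)I,\quad
N=\gamma\cos y\begin{bmatrix}-1&1\\1&-1\end{bmatrix}.
\]
Thus $\Phi$ is a periodic scalar multiple of $I$, and both assumptions
hold. Moreover $\bar J=-2I$ and $G=N$, so $\bar\gamma_{k\ell}=\gamma$
satisfies \eqref{eq:gamma}. If the right-hand side of \eqref{eq:lyap} is
$-\eta I$ with $\eta>0$, then $S=(4/\eta)I-\gamma\one\one^\top$. This is
an $M$-matrix exactly when $\gamma<2/\eta$.

Substitution shows that $\theta=(-\psi,\psi,\pi+\psi,\pi-\psi)$ solves
\eqref{eq:net} provided that
\[
\dot\psi=\Big(\gamma-1-\frac u\varepsilon\sin\frac t\varepsilon\Big)
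\sin2\psi .
\]
For $\psi(0)\in(0,\pi/2)$, this integrates to
\[
\tan\psi(t)=\tan\psi(0)\,
\exp\Big(2(\gamma-1)t-2u\big(1-\cos\tfrac t\varepsilon\big)\Big).
\]
If $\gamma\ge1$, then $x_1=2\psi$ does not tend to zero, however small
$\psi(0)$ and $\varepsilon$ are. If $\gamma>1$, it tends to $\pi$.

Hence the printed theorem ($\eta=1$) fails for $1\le\gamma<2$, and the
choice $\gamma=1$ rules out every $\eta<2$. The constants constructed in
the proof of \cite[Lemma~4]{QNBP} can be taken to be $\gamma e^{4|u|}$
here, so the failure persists with them when $|u|$ is small. For $\eta=2$
the condition is $\gamma<1$, so Theorem~\ref{thm:main} is exact on this
family. The example does not conflict with \cite[Th.~3.2]{MBBP}, whose
constants already contain a factor of two.

\section{Discussion}

Under Assumptions~\ref{as:inv} and~\ref{as:ap}, the corrected $M$-matrix
condition produces a quadratic Lyapunov function for the vibrated network
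directly. The decay rate and overshoot obtained in the proof do not depend
on $\varepsilon$, although the neighborhood of attraction may. The
threshold \eqref{eq:eps} is sufficient, and we do not claim that it is
close to optimal. We make no claim when Assumption~\ref{as:ap} fails, and
we have not revisited the design results of \cite[Sec.~V]{QNBP}.

\appendices

\section{Derivation of the Expansion}\label{app:derive}

Summing along tree paths writes each $\theta_j-\theta_i$ as a linear
function of $(x,y)$. This function involves only $x_k$ when
$i,j\in\CP_k$, which gives the block structure of $J$ and $P$. The natural
frequencies cancel in $\dot x$ by Assumption~\ref{as:inv}. So, for fixed
$\varepsilon$, the right-hand side of \eqref{eq:x} is a finite sum of
sines of linear functions of $(x,y)$ with bounded coefficients. Its first
and second derivatives in $x$ are therefore bounded. It vanishes at $x=0$,
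because there the intra-cluster sines are zero and, by
Assumption~\ref{as:inv}, all nodes of a cluster receive the same input
from the other clusters. Taylor's formula now gives \eqref{eq:taylor}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use one textbook property of $M$-matrices \cite[Sec.~2.5]{HJ}. Its
proof is recalled in Appendix~\ref{app:M}.

\begin{lemma}\label{lem:M}
For every $M$-matrix $S$ there is $D=\diag(d_1,\dots,d_r)$ with $d_k>0$
such that $\xi^\top DS\xi\ge2\|\xi\|^2$ for all $\xi\in\R^r$.
\end{lemma}

\emph{The constant part.} Let $X$ be the positive definite block diagonal
matrix with blocks $d_k\bar X_k/\lambda_k$. Given $z$, put
$\xi_k=\|z_k\|$. By \eqref{eq:lyap} and \eqref{eq:gamma}, for all $s$ and
$y$,
\begin{align}
z^\top X(\bar J+G)z
&\le\sum_kd_k\Big(-\frac{\xi_k^2}{\lambda_k}
+\xi_k\sum_\ell\bar\gamma_{k\ell}\xi_\ell\Big)\nonumber\\
&=-\xi^\top DS\xi\le-2\|z\|^2.\label{eq:neg}
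\end{align}

\emph{The correction.} Let $\mu$ and $m$ be the smallest and largest
eigenvalues of $X$, and let $a=\sup\|A\|+\sup\|G\|$. By \eqref{eq:mean},
we can fix $T>0$ with $\|A_T(s)-\bar J\|\le1/(2m)$ for all $s$. Set
\[
Y(s)=\int_s^{s+T}\Big(1-\frac{\tau-s}T\Big)
\big(XA(\tau)+A(\tau)^\top X\big)\,d\tau .
\]
Then $Y$ is symmetric, $\|Y\|\le maT$, and Leibniz's rule gives
\begin{equation}\label{eq:Y}
z^\top Y'(s)z=2z^\top X\big(A_T(s)-A(s)\big)z .
\end{equation}
Fix $\varepsilon$ with
\begin{equation}\label{eq:eps}
0<\varepsilon<\varepsilon^*:=\frac{\min\{\mu,1/a\}}{2maT},
\end{equation}
so that $\|\varepsilon Y\|\le\frac12\min\{\mu,1/a\}$. The eigenvalues of
$H(t)=X+\varepsilon Y(t/\varepsilon)$ then lie in $[\mu/2,3m/2]$.

\emph{The inequality.} Take any solution of \eqref{eq:net} and put
$z=\Phi^{-1}(t/\varepsilon)x$. Since $\Phi$ and $\Phi^{-1}$ are bounded,
\eqref{eq:taylor} becomes
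\[
\dot z=(A+G)z+\rho,\qquad\|\rho\|\le c\|z\|^2 .
\]
Here the matrices are evaluated at $s=t/\varepsilon$ and $y=y(t)$, and
$c>0$ does not depend on the solution. Let $V=z^\top H(t)z$. By
\eqref{eq:Y} and \eqref{eq:neg},
\begin{align*}
\dot V&=2z^\top X(A_T-A)z+2z^\top H\dot z\\
&=2z^\top X(\bar J+G)z+2z^\top X(A_T-\bar J)z\\
&\qquad+2\varepsilon z^\top Y(A+G)z+2z^\top H\rho\\
&\le\big(-4+1+1+3mc\|z\|\big)\|z\|^2 .
\end{align*}
As long as $\|z\|\le\delta:=1/(3mc)$, we thus have
$\dot V\le-\|z\|^2\le-2V/(3m)$, and therefore
\begin{equation}\label{eq:decay}
\|z(t)\|\le\kappa\,e^{-t/(3m)}\|z(0)\|,\qquad\kappa=\sqrt{3m/\mu}.
\end{equation}
If $\|z(0)\|<\delta/\kappa$, this bound keeps $\|z\|$ from reaching
$\delta$, so it holds for all $t\ge0$. No constant depends on $y(0)$, and
$\Phi$ and $\Phi^{-1}$ are bounded. This proves (i).

For (ii), note that $\CM$ is the image in $\mathbb T^n$ of the subspace
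$K=\{\theta\in\R^n:x=0\}$. The distance from $\theta$ to $K$ lies between
two positive constant multiples of $\|x\|$. Lift $\theta(0)$ so that its
distance to $K$ equals $\dist(\theta(0),\CM)$, and apply (i). The
projection onto $\mathbb T^n$ does not increase distances, so (ii)
follows. \hfill$\blacksquare$

\begin{remark}[Computing the threshold]
If $A$ is periodic, $T$ can be its period. If
$A=\bar J+\sum_{\nu\ne0}C_\nu e^{\mathrm i\nu s}$ is a trigonometric
polynomial, then $\|A_T-\bar J\|\le(2/T)\sum_\nu\|C_\nu\|/|\nu|$. Any
positive $T\ge4m\sum_\nu\|C_\nu\|/|\nu|$ is then admissible in
\eqref{eq:eps}.
\end{remark}

\section{Proof of Lemma~\ref{lem:M}}\label{app:M}

The argument is standard. Gaussian elimination on $S=[s_{k\ell}]$ has
positive pivots, adds only nonnegative multiples of rows, and keeps the
off-diagonal entries nonpositive. Back substitution then shows that
$S^{-1}$ is entrywise nonnegative. Hence $p=S^{-1}\one$ and
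$q=S^{-\top}\one$ have positive entries. Put $d_k=q_k/p_k$. The inequality
\[
2\xi_k\xi_\ell\le\frac{p_\ell}{p_k}\xi_k^2+\frac{p_k}{p_\ell}\xi_\ell^2
\]
is an equality for $k=\ell$, and $s_{k\ell}\le0$ for $k\ne\ell$.
Multiplying by $d_ks_{k\ell}$ and summing gives
\[
2\xi^\top DS\xi\ge\sum_k\frac{d_k(Sp)_k+(S^\top q)_k}{p_k}\,\xi_k^2
=\sum_k\frac{d_k+1}{p_k}\,\xi_k^2 .
\]
It remains to multiply $D$ by a large constant. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:ap}}\label{app:ap}

We may treat one block at a time. We may also take $s_0=0$, since changing
$s_0$ multiplies $\Phi$ by a constant matrix. Because $P$ is odd,
$\Phi(-s)$ and $\Phi(s)$ solve the same initial value problem, so $\Phi$
is even.

If the frequencies are commensurable, $P$ has a period $2L$. Then
$\Phi(s+2L)$ and $\Phi(s)$ solve the same equation and agree at $s=-L$.
Hence $\Phi$ and $\Phi^{-1}$ are periodic. This parity argument is
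classical.

If $P$ is strictly lower triangular, then
$\Phi_{ij}'=\sum_{q<i}P_{iq}\Phi_{qj}$. Suppose that the rows of $\Phi$
above row $i$ consist of even trigonometric polynomials. The right-hand
side is then an odd trigonometric polynomial, so its primitive is an even
one. By induction $\Phi$ is a trigonometric polynomial, and so is
$\Phi^{-1}$ because $\det\Phi=1$.

For the last claim, take a complete cluster $\{1,2,3\}$ with
$x=(\theta_1-\theta_3,\theta_2-\theta_3)$. Apply only $u_{12}(s)=\sin s$
and $u_{13}(s)=\sin\alpha s$, with $\alpha\in(1,2)$ irrational. The second
column of $\Phi$ is $(\phi,1)^\top$, where
\[
(E\phi)'=E\sin s,\qquad E(s)=e^{-\cos s-\alpha^{-1}\cos\alpha s}.
\]
For $k,\ell\ge1$, the Fourier coefficient of $E\sin s$ at the frequency
$k-\ell\alpha$ has modulus $kI_k(1)I_\ell(1/\alpha)$. Here $I_k$ is the
modified Bessel function, which is positive and increasing on
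$(0,\infty)$. If $\Phi$ were bounded, integration by parts would give a
constant $C$ with
\[
k\,I_k(1)I_\ell(1/2)\le C|k-\ell\alpha|\quad\text{for all }k,\ell\ge1 .
\]
For each $k_0$, consider the set of $\alpha\in(1,2)$ such that
$|k-\ell\alpha|<I_k(1)I_\ell(1/2)$ for some $k\ge k_0$ and $\ell\ge1$. It
is open and contains all rationals in $(1,2)$. By Baire's theorem, some
irrational $\alpha$ lies in all these sets. For this $\alpha$ no such $C$
exists, so $\Phi$ is unbounded. \hfill$\blacksquare$

\end{document}
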